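# On the maximal order of k-step methods with a backward first step

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Newton correction with frozen derivative raises the order of an iteration, the predictor, by at least one. Amat, Bermúdez, Hernández-Verón and Martínez based a $k$-step method on the observation that the gain is at least two when the predictor has derivative $2I$ at the root. We determine how far this observation can be improved. For generic systems of $m\ge3$ equations, no other smooth predictor of finite order gains more than one. For the same systems, no predictor with nonzero derivative at the root exceeds order three after one correction, even if it uses the root and is discontinuous elsewhere. For every smooth system with invertible derivative there is a gap: on an open dense set of roots, either all smooth predictors with derivative $2I$ give order exactly three, or one of them gives the root after one correction. On that set, the second case occurs precisely where $F(y)-F(z)=F'(M(y,z))(y-z)$ holds locally with a smooth mean $M$. We characterize this mean value property, in Banach spaces, by a linear equation involving $F''$ and $F'''$. Finally, we apply the results to conservative systems and matrix equations.

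**Keywords:** Nonlinear equations, frozen derivative, maximal order, mean value theorem, Morse lemma, matrix functions.

**Mathematics Subject Classification:** 65H10, 47J25, 26B05.

## 1 Introduction

Let $F:D\subset\mathbb R^m\to\mathbb R^m$ be a smooth ($C^\infty$) map on an open set, with invertible derivative at every point. A root $\alpha$ of $F(x)=c$ is normally approximated by an iteration

$$x_{n+1}=\Phi(x_n),\qquad n\ge0.\tag{1}$$

Once $F'(x_n)$ has been factorized, a cheap way to raise the order of (1) is to append Newton corrections that use the same matrix. We then call $\Phi$ the predictor. Each correction adds at least one unit to the order [13].

Amat, Bermúdez, Hernández-Verón and Martínez [2, Theorem 2] found a case in which the first correction adds two units. If $\Phi'(\alpha)=2I$, so that the predictor doubles the error, the corrected method has order at least three. The backward Newton step has this property and yields the method of Kou, Li and Wang [8]. Further corrections give the $k$-step method of order $k+1$ studied in [2]. The convergence hypotheses of these methods are weakened in [1, 3].

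In this paper, we ask whether other predictors gain two units, and whether any predictor gains more. We put no limit on the information used by the predictor. The recent proofs of the Kung–Traub and Cordero–Torregrosa conjectures [4, 5], which bound the order by the number of evaluations, therefore give no bound here. We obtain three results.

* For generic systems with $m\ge3$, the case found in [2] is the only exception to the gain of one among smooth predictors of finite order, and the order in that case is exactly $k+1$. If the predictor is merely differentiable at $\alpha$, with nonzero derivative, the order is at most $3k/2$. Both bounds equal three for a single correction.
* For every $F$, on an open dense set of roots, the best order given by one correction of a smooth predictor with derivative $2I$ is either three or infinite.
* On that set, the order is infinite exactly where $F$ satisfies the mean value theorem as an equality, with a smooth intermediate point. This property is equivalent to the smooth solvability of the linear equation (3) below.

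The intermediate point of a scalar function is studied in [6]. For vector functions one needs, in general, a convex combination of derivatives [10]. In conservation laws, a single intermediate point is known as a Roe average [12]. We have not found our characterization of its existence in the literature. Related cubic conditions occur in the study of secant varieties [9] and of Dupin submanifolds [14]. Our proofs use a theorem of Hopf [7] and the method of Euler-like vector fields, as presented in [11].

Section 2 contains the error equations. The bounds for generic systems are proved in Section 3. In Section 4 we prove the characterization and the gap, and give applications.

## 2 Motivation

We regard every $\alpha\in D$ as a root, by taking $c=F(\alpha)$. A *predictor* at $\alpha$ is a map $\Phi$, defined near $\alpha$ and differentiable at $\alpha$, with $\Phi(\alpha)=\alpha$. No further regularity is assumed unless we call it smooth. It is *backward* if $\Phi'(\alpha)=2I$. For $k\ge2$ we consider

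$$\begin{cases}x_n^{(1)}=\Phi(x_n),\\ x_n^{(j+1)}=x_n^{(j)}-F'(x_n)^{-1}\big(F(x_n^{(j)})-c\big),\quad 1\le j\le k-1,\\ x_{n+1}=x_n^{(k)}.\end{cases}\tag{2}$$

The method of [2] corresponds to $\Phi(x)=x+F'(x)^{-1}(F(x)-c)$.

We write $x=x_n$ and $e=x-\alpha$, and view the errors $d^{(j)}=x_n^{(j)}-\alpha$ as functions of $e$. The order of (2) is *at least* $\rho$ if $d^{(k)}=O(\|e\|^\rho)$. It is *at most* $\rho$ if $d^{(k)}$ is not $o(\|e\|^\rho)$, and *exactly* $\rho$ if both statements hold. The predictor is *exact* if $d^{(2)}=0$ for all small $e$. Put

$$A_i=\frac1{i!}F'(\alpha)^{-1}F^{(i)}(\alpha),\qquad L_v=A_2(v,\cdot),$$

and abbreviate $A_2(v,v)$ to $A_2v^2$, and likewise for other multilinear maps. The two known results are the following.

**Theorem 1** ([13]) *If $d^{(1)}=O(\|e\|^\rho)$ with $\rho\ge1$, then $d^{(2)}=O(\|e\|^{\rho+1})$.* □

**Theorem 2** ([2]) *If $d^{(1)}=2e+B_2e^2+O(\|e\|^3)$, then*

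$$d^{(2)}=-2\big(A_3e^3+A_2(e,B_2e^2)\big)+O(\|e\|^4).\qquad\square$$

Thus, for $k=2$, a smooth backward predictor gives order at least four exactly when the symmetric bilinear map $B=-3B_2$ solves, at $x=\alpha$, the equation

$$F'''(x)v^3=F''(x)(v,Bv^2)\quad\text{for all }v.\tag{3}$$

To study higher orders, we introduce the Taylor remainder

$$R_x(y)=F(y)-F(x)-F'(x)(y-x).$$

Then (2) reads

$$d^{(j+1)}=F'(x)^{-1}\big(R_x(\alpha)-R_x(\alpha+d^{(j)})\big).\tag{4}$$

This explains Theorem 2. A backward predictor is close to the mirror image $2x-\alpha$ of the root, and the leading part of $R_x$ is even about $x$.

**Lemma 3** *Let $E(e,d)=F'(\alpha)^{-1}(R_x(\alpha)-R_x(\alpha+d))$, so that $d^{(j+1)}=(I+O(\|e\|))E(e,d^{(j)})$. If $d=O(\|e\|)$, then*

$$E(e,d)=A_2(2e-d,d)+3A_3(e,e,d)-A_3d^3+O(\|e\|^3\|d\|).\tag{5}$$

*In particular,*

$$E(e,d)=2L_ed+O(\|e\|^2\|d\|)\quad\text{if }d=O(\|e\|^2),\tag{6}$$

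$$E(e,2e+w)=A_2e^2-A_2(e+w)^2-2A_3e^3+o(\|e\|^3)\quad\text{if }w=o(\|e\|).\tag{7}$$

**Proof:** We have $F'(\alpha)E(e,d)=F'(\alpha+e)d-F(\alpha+d)+F(\alpha)$. Taylor expansion at $\alpha$ gives (5), and the other two formulas follow by substitution. □

## 3 Order analysis for generic systems

We consider the following conditions at the root.

$(C_1)$ The polynomial $v\mapsto\det L_v$ is not identically zero.

$(C_2)$ If a linear map $T$ satisfies $A_2(Tu,v)=A_2(u,Tv)$ for all $u,v$, then $T$ is a multiple of $I$.

$(C_3)$ There are vectors $a,b$ and a linear form $\ell$ such that

$$\ker L_a=\mathbb Rb,\qquad \ell L_a=0,\qquad \ell A_2b^2\ne0,\qquad \ell A_3a^3\ne0.$$

Under $(C_3)$, the adjugate of $L_a$ is a nonzero multiple of the map $v\mapsto\ell(v)b$. Since $\ell L_bb\neq0$, it follows that

$$\det L_{a+\tau b}=\kappa\tau+O(\tau^2),\qquad\kappa\ne0.\tag{8}$$

So $(C_3)$ implies $(C_1)$. It also implies that (3) has no solution at $\alpha$, as we see by taking $v=a$ and applying $\ell F'(\alpha)^{-1}$.

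**Theorem 4** *Suppose that $(C_1)$ holds.*

*(i) If $\Phi$ is smooth and (1) has order exactly $\rho\ge2$, then (2) has order exactly $\rho+k-1$.*

*(ii) If $(C_2)$ holds and $\Phi'(\alpha)\notin\{0,2I\}$, then (2) has order exactly $k$.*

*(iii) If $\Phi$ is smooth and backward, and (3) has no solution at $\alpha$, then (2) has order exactly $k+1$.*

**Proof:** Suppose that $d^{(j)}=H(e)+o(\|e\|^r)$, where $H$ is a nonzero homogeneous polynomial map of degree $r\ge2$. By (6),

$$d^{(j+1)}=2L_eH(e)+o(\|e\|^{r+1}),$$

and $L_eH(e)\not\equiv0$ by $(C_1)$. This proves (i). Together with Theorem 2, it proves (iii).

For (ii), write $\Phi'(\alpha)=I+T$. By (5), $d^{(2)}=A_2e^2-A_2(Te)^2+o(\|e\|^2)$, so it suffices to show that this quadratic term is nonzero. Otherwise $A_2(Tu,Tv)=A_2(u,v)$ for all $u,v$. If $Tu=0$, then $L_vu=0$ for all $v$, so $u=0$. Hence $T$ is invertible, and

$$L_v(T-T^{-1})v=A_2(v,Tv)-A_2(Tv,v)=0.$$

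By $(C_1)$, $T=T^{-1}$. Consequently $A_2(Tu,v)=A_2(u,Tv)$, and $(C_2)$ gives $T=\pm I$, which was excluded. □

Part (iii) rests on the fact that $B_2e^2$ is a polynomial. One could try to avoid it by allowing the predictor to divide by $\det L_e$, or to take square roots. The next result covers all such predictors.

**Theorem 5** *Suppose that $(C_3)$ holds. For every backward predictor, smooth or not, the order of (2) is at most $3k/2$.*

**Proof:** Rescaling $\ell$ and then $a$, we may assume that $\ell A_2b^2=\ell A_3a^3=1$. We take

$$e=ta+t^{3/2}b,\qquad t\downarrow0.$$

Write $d^{(1)}=2e+w$ and $e+w=ta+u$, so that $w$ and $u$ are $o(t)$. Since $A_2(a,b)=0$, formula (7) gives

$$-E(e,d^{(1)})=2tL_au+A_2u^2+t^3(2A_3a^3-A_2b^2)+o(t^3).\tag{9}$$

Suppose that the left side is $o(t^3)$ along a sequence $t\downarrow0$. Decompose $u=sb+u'$, with $u'$ in a fixed complement of $\mathbb Rb$. The map $L_a$ is injective on this complement, so (9) gives $t\|u'\|=O(\|u\|^2+t^3)$. Since $u=o(t)$, we obtain $\|u'\|\le o(1)|s|+O(t^2)$. Therefore, for suitable constants $C,C'$ and small $t$,

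$$\ell A_2u^2\ge\tfrac12s^2-C\|u'\|^2\ge-C't^4.$$

Applying $\ell$ to (9), we get $-\ell E(e,d^{(1)})\ge t^3-o(t^3)$, a contradiction. Hence $\|d^{(2)}\|\ge\delta t^3$ for some $\delta>0$ and all small $t$.

Next, $L_e=tL_{a+\sqrt t\,b}$, so (8) gives $\|L_e^{-1}\|=O(t^{-3/2})$. For $j\ge2$ we have $d^{(j)}=O(t^2)$. Thus (6) yields $\|d^{(j+1)}\|\ge\delta't^{3/2}\|d^{(j)}\|$ with $\delta'>0$. It follows that $\|d^{(k)}\|$ is at least a positive multiple of $t^{3+3(k-2)/2}=t^{3k/2}$. □

Condition $(C_3)$ requires a real singular direction $a$. Such directions are supplied by Hopf's theorem [7]: *if $m\ge3$, every symmetric bilinear map $\mathbb R^m\times\mathbb R^m\to\mathbb R^m$ vanishes on some pair of nonzero vectors.*

**Theorem 6** *Let $m\ge3$. The pairs $(A_2,A_3)$ satisfying $(C_1)$–$(C_3)$ form an open dense set whose complement has measure zero. For these pairs, all conclusions of Theorem 4 hold, and every predictor with $\Phi'(\alpha)\ne0$ gives order at most $3k/2$.*

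**Proof:** Condition $(C_2)$ says that a linear system for $T$, with coefficients linear in $A_2$, has its largest possible rank $m^2-1$. It therefore holds on an open dense set if it holds once. Take the first three components of $A_2(u,v)$ to be

$$\sum_iu_iv_i,\qquad\sum_ii\,u_iv_i,\qquad\Big(\sum_iu_i\Big)\Big(\sum_iv_i\Big).$$

These force $T$ to be, successively, symmetric, diagonal and scalar.

Condition $(C_3)$ is open. Indeed, the simple zero in (8) persists under a small perturbation. At the new zero the rank is still $m-1$, and the left and right kernels are close to the old ones, so the two inequalities persist.

To prove density, take any $A_2$. By Hopf's theorem there are nonzero $a,b$ with $A_2(a,b)=0$. Fix a linear form $\lambda$ with $\lambda(a)\lambda(b)\ne0$. Choose $b'$ close to $b$ and independent of $a$, and subtract from $A_2(u,v)$ the small map

$$\frac{\lambda(u)\lambda(v)}{\lambda(a)\lambda(b')}A_2(a,b').$$

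We may thus assume that $a,b$ are independent. Complete them to a basis $a,b,v_3,\dots,v_m$. The values of $A_2$ on unordered pairs of basis vectors can be chosen freely. Keeping $A_2(a,b)=0$, we perturb

$$A_2a^2,\quad A_2b^2,\quad A_2(a,v_3),\ \dots,\ A_2(a,v_m)$$

so that they become independent. Then $\ker L_a=\mathbb Rb$, and $A_2b^2$ lies outside the range of $L_a$. A small perturbation of $A_3$ now gives $(C_3)$.

The set defined by $(C_1)$–$(C_3)$ is semialgebraic. Its complement has empty interior and hence measure zero. The last assertions follow from Theorems 4 and 5. □

### 3.1 Some examples

For integers $m\ge2$ and $p\ge3$, take $\alpha=0$ and

$$F(s_1,\dots,s_m)=(s_1+s_1^2+s_2^p,\ s_2+s_2^2,\ \dots,\ s_m+s_m^2).$$

Here $E_1=(2e_1-d_1)d_1+pe_2^{p-1}d_2-d_2^p$, and $E_i=(2e_i-d_i)d_i$ for $i\ge2$.

*The bound of Theorem 5 is attained for every $k$.* Let $p=3$. Condition $(C_3)$ holds with $a=(0,1,\dots,1)$, $b=(1,0,\dots,0)$ and $\ell(v)=v_1$. Define the predictor by

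$$d_1=e_1\pm\sqrt{\max\{e_1^2-2e_2^3,\,0\}},\qquad d_i=2e_i\quad(i\ge2),$$

with the plus sign exactly when $e_1\ge0$. It is backward, because $|d_1-2e_1|\le\sqrt{2|e_2|^3}$. If $e_1^2\ge2e_2^3$, then $d^{(2)}=0$. Otherwise $e_1=O(\|e\|^{3/2})$, and $d^{(2)}$ is a multiple of $b$ of size $O(\|e\|^3)$. Each further correction multiplies it by

$$\frac{2e_1-d_1^{(j)}}{1+2e_1}=O(\|e\|^{3/2}).$$

The order is therefore exactly $3k/2$. In particular, smoothness cannot be dropped from Theorem 4(iii) when $k\ge3$.

*At an individual root, any finite maximal order $p\geq 3$ can occur.* For $k=2$, the predictor $d=2e$ gives order exactly $p$. Suppose that a smooth backward predictor $d=2e+w$ gives a higher order. From $E_2=-w_2(2e_2+w_2)$ we get $w_2=O(\|e\|^p)$. The first component then requires

$$w_1(2e_1+w_1)=(2p-2^p)e_2^p+o(\|e\|^p).$$

This is impossible, since the lowest nonzero Taylor term on the left, if there is one, is divisible by $e_1$.

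## 4 Exact predictors

The last example shows that, at a fixed root, each additional unit of order imposes a new condition. We now prove that the first condition (3), if it is smoothly solvable at all nearby points, implies all the others.

Until the end of the proof of Theorem 9, $F$ is any smooth map from an open subset of a real Banach space to a real Banach space. Its derivative need not be invertible. All multilinear maps are bounded, and all statements are local near a point $x_0$.

### 4.1 Differential relations

In the next two lemmas we assume that (3) has a solution $B=B_x$ depending smoothly on $x$ near $x_0$.

**Lemma 7** *There is a smooth family of bilinear maps $Q(x,h)$, defined near $(x_0,0)$, such that*

$$2R_x(x+h)=R_x'(x+h)\big(h+Q(x,h)h^2\big).\tag{10}$$

**Proof:** Differentiating (3) with respect to $v$ in the direction $u$, we obtain

$$3F'''(x)(v,v,u)=F''(x)(u,B_xv^2)+2F''(x)(v,B_x(v,u)).\tag{11}$$

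Let $\gamma$ solve

$$\ddot\gamma=-\tfrac13B_\gamma\dot\gamma^2,\qquad\gamma(0)=x,\qquad\dot\gamma(0)=w.$$

For $w=0$ the solution is constant. For $(x,w)$ near $(x_0,0)$ it therefore exists on $[0,1]$, depends smoothly on $(x,w)$, and satisfies $\dot\gamma=w+O(\|w\|^2)$.

Put $H(t)=\frac{d}{dt}F'(\gamma(t))=F''(\gamma)(\dot\gamma,\cdot)$. By (11),

$$\dot Hu=F'''(\gamma)(\dot\gamma,\dot\gamma,u)-\tfrac13F''(\gamma)(B_\gamma\dot\gamma^2,u)=\tfrac23F''(\gamma)\big(\dot\gamma,B_\gamma(\dot\gamma,u)\big).$$

That is, $\dot H=HK$, where $K=\frac23B_\gamma(\dot\gamma,\cdot)$. Let $P$ solve $\dot P=PK$ with $P(0)=I$. Uniqueness for linear differential equations gives $H(t)=H(0)P(t)$. Hence

$$F'(\gamma(t))-F'(x)=H(0)W(t),\qquad W(t)=\int_0^tP(s)\,ds=tI+O(\|w\|).$$

In particular, $W(1)$ is invertible. Since $R_x'(y)=F'(y)-F'(x)$, we obtain

$$2R_x(\gamma(1))=2H(0)\int_0^1W\dot\gamma\,dt=R_x'(\gamma(1))\,\xi,$$

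where

$$\xi=2W(1)^{-1}\int_0^1W\dot\gamma\,dt=w+O(\|w\|^2).$$

Finally, $h=\gamma(1)-x=w+O(\|w\|^2)$. By the inverse function theorem, $\xi$ is a smooth function of $(x,h)$, with $\xi=h+O(\|h\|^2)$. Taylor's formula with integral remainder gives $\xi=h+Q(x,h)h^2$. □

The next lemma is a Morse lemma for the vector function $R_x$. Its deduction from (10) is the linearization argument for Euler-like vector fields; compare [11, Lemma 2.1 and Example 2.2].

**Lemma 8** *There is a smooth map $\psi$ near $(x_0,0)$ such that*

$$\psi(x,0)=x,\qquad\partial_v\psi(x,0)=I,\qquad R_x(\psi(x,v))=\tfrac12F''(x)v^2.\tag{12}$$

**Proof:** For small $v$, the problem

$$\dot u=Q(x,tu)u^2,\qquad u(0)=v,$$

has a solution on $[0,1]$. It is smooth in $(x,v)$ and satisfies $u=v+O(\|v\|^2)$. The curve $h(t)=tu(t)$ satisfies $t\dot h=h+Q(x,h)h^2$. By (10), the function $r(t)=R_x(x+h(t))$ satisfies $t\dot r=2r$. Thus $r(t)/t^2$ is constant on $(0,1]$, and its limit at $0$ is $\frac12F''(x)v^2$. We take $\psi(x,v)=x+u(1)$. □

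### 4.2 Main result

**Theorem 9** *For a smooth map $F$ between real Banach spaces, defined near $x_0$, the following statements are equivalent.*

*(a) Equation (3) has a solution $B_x$ depending smoothly on $x$ near $x_0$.*

*(b) There is a smooth map $\psi$ near $(x_0,0)$ satisfying (12).*

*(c) There is a smooth map $\Phi$ near $(x_0,x_0)$ with $\Phi(z,z)=z$, $\partial_x\Phi(z,z)=2I$ and*

$$F(\Phi(x,z))-F(z)=F'(x)(\Phi(x,z)-z).$$

*(d) There is a smooth map $M$ near $(x_0,x_0)$ with $M(z,z)=z$ and*

$$F(y)-F(z)=F'(M(y,z))(y-z).\tag{13}$$

**Proof:** Lemma 8 shows that (a) implies (b).

Assume (b), and put $y=\psi(x,v)$ and $z=\psi(x,-v)$. Then $R_x(y)=R_x(z)$, which means that $F(y)-F(z)=F'(x)(y-z)$. At $v=0$ we have $dy=dx+dv$ and $dz=dx-dv$. So $(x,z)$ are local coordinates, and $y=\Phi(x,z)$ satisfies $dy=2\,dx-dz$ on the diagonal. This is (c).

Given (c), the implicit function theorem allows us to solve $y=\Phi(x,z)$ for $x=M(y,z)$. This is (d).

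Assume (d), and expand

$$M(x+v,x-v)=x+M_1(x)v+M_2(x)v^2+O(\|v\|^3).$$

The terms of degrees two and three in (13), with $y=x+v$ and $z=x-v$, give

$$F''(x)(v,M_1v)=0,\qquad\tfrac13F'''(x)v^3=2F''(x)(v,M_2v^2)+F'''(x)(v,M_1v,M_1v).$$

Differentiate the first identity with respect to $x$, and evaluate the derivative in the direction $M_1(x)v$. The result is

$$F'''(x)(v,M_1v,M_1v)=-F''(x)\big(v,\,M_1'(x)[M_1v]\,v\big).$$

Hence $B_xv^2=6M_2v^2-3M_1'(x)[M_1v]\,v$ defines a smooth solution of (3). □

We return to the setting of Section 1. By (4), statement (c) says that $\Phi(\cdot,\alpha)$ is an exact backward predictor for every root $\alpha$ near $x_0$.

**Theorem 10** *Let $F:D\subset\mathbb R^m\to\mathbb R^m$ be smooth, with invertible derivative. There is an open dense set $D_0\subset D$ such that exactly one of the following holds at each $\alpha\in D_0$.*

*(I) Every smooth backward predictor gives order exactly three for $k=2$. If $(C_1)$ holds, it gives order exactly $k+1$ for every $k\ge2$.*

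*(II) There is an exact smooth backward predictor.*

*Case (II) occurs if and only if the statements of Theorem 9 hold at $\alpha$. If $F$ is analytic and $D$ is connected, then $D\setminus D_0$ has measure zero and the same case occurs throughout $D_0$.*

**Proof:** Comparing coefficients in $v$, we write (3) as a finite linear system $\Lambda_xB=C_x$, whose entries are smooth in $x$. Let $D_0$ be the set where the ranks of $\Lambda_x$ and of the augmented matrix $(\Lambda_x\mid C_x)$ are both locally constant. Ranks are bounded and lower semicontinuous, so $D_0$ is open and dense.

If the two ranks differ at $\alpha\in D_0$, then (3) has no solution there. Statement (a) of Theorem 9 fails, and Theorems 2 and 4(iii) give (I).

If the ranks agree, choose a nonzero minor of $\Lambda_\alpha$ of maximal size and set the unknowns outside it equal to zero. Cramer's rule then gives a smooth solution of (3) near $\alpha$. Theorem 9 gives (II).

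If $F$ is analytic and $D$ is connected, each rank takes its maximum off the zero set of a nonzero analytic function. Thus $D_0$ is the set where both ranks are maximal, and the last assertion follows. □

The exact predictors depend on the root. They show that no finite bound on the order exists in case (II), but we claim no computational saving from them.

If $(C_1)$ and $(C_2)$ hold, Theorem 4 describes the remaining smooth predictors of finite order. We do not classify these when $(C_2)$ fails. The following example shows that they can behave differently: order four at all nearby roots need not imply order five.

For $u\in\mathbb R^2$ and $s$ near $1$, let

$$F(su,s)=(sf(u),s^2),\qquad f(u)=(u_1+u_1^2+u_2^3,\ u_2+u_2^2+u_1^3).$$

For $x=(su,s)$ and $y=(s'u',s')$, direct calculation gives

$$R_x(y)=\big(s'[f(u')-f(u)-f'(u)(u'-u)],\ (s'-s)^2\big).$$

Given a root $\alpha=(s_0u_0,s_0)$ near $\alpha_*=(0,0,1)$, define $y=\Phi_0(x)$ by

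$$s'=2s-s_0,\qquad u'=u+\theta(u_0-u),\qquad\theta=\sqrt{s_0/s'}.$$

Then $\Phi_0'(\alpha)\ne0$, and

$$R_x(\Phi_0(x))-R_x(\alpha)=\big(\tfrac16s_0(\theta-1)f'''(u)(u_0-u)^3,\ 0\big)=O(\|e\|^4).\tag{14}$$

Suppose that a smooth predictor $\Phi$ with nonzero derivative gives order at least five at $\alpha_*$, for $k=2$. Since $\frac12F''(\alpha_*)v^2=(v_1^2,v_2^2,v_3^2)$, formula (5) forces $\Phi'(\alpha_*)$ to be diagonal with entries $0$ or $2$. If the first entry were $2$, then $E_2=-2t^3+O(t^4)$ along $e=(t,0,0)$. The second entry is treated in the same way. Hence $\Phi'(\alpha_*)=\operatorname{diag}(0,0,2)=\Phi_0'(\alpha_*)$.

By (14), the lowest Taylor term of $R_x(\Phi(x))-R_x(\Phi_0(x))$ must have first component $-e_2^3e_3$. But that term equals $2(-e_1H_1,-e_2H_2,e_3H_3)$, where $H$ is the lowest Taylor term of $\Phi-\Phi_0$. This is a contradiction.

### 4.3 Application

We first consider the discretized conservative system of [2],

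$$F(\mathbf x)=A\mathbf x+h^2(\phi(x_1),\dots,\phi(x_m))^T,\qquad\phi(s)=3+s+2s^2+s^3,$$

where $A$ is the second difference matrix. Where all $\phi''(x_i)\ne0$, equation (3) is solved by $(Bv^2)_i=\phi'''(x_i)v_i^2/\phi''(x_i)$. So this system belongs to case (II). Put $\bar s=s+\frac23$, so that $\phi(s)-\bar s^3$ is affine. A predictor $y=\Phi(x)$ is exact if $\bar y_i^2+\bar y_i\bar\alpha_i+\bar\alpha_i^2=3\bar x_i^2$ for all $i$. At the positive solution computed in [2], an exact backward predictor is therefore

$$\bar y_i=\tfrac12\Big(\sqrt{12\bar x_i^2-3\bar\alpha_i^2}-\bar\alpha_i\Big).$$

The other example in [2] is the extraction of radicals. For matrices, the answer depends on the exponent.

Let $f$ be real analytic, with $f'\ne0$, on an open interval $J$. Let $D$ be the convex set of real symmetric $q\times q$ matrices with spectrum in $J$, and put $F(X)=f(X)$. This map is analytic. Its derivative is invertible, because the eigenvalues of $F'(X)$ are divided differences of $f$.

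**Theorem 11** *Let $q\ge2$. The map $F(X)=f(X)$ belongs to case (II) if and only if the graph of $f$ lies on a line or a conic. Otherwise, for almost every root, all smooth backward predictors give order exactly $k+1$.*

**Proof:** If $f$ is affine, take $B=0$. Otherwise, fix a point where $f''\ne0$. The solvability of (3) is unaffected by translating the variable, adding an affine function to $f$, or multiplying $f$ by a nonzero constant. To study it, we may therefore assume that

$$f(s)=s^2+c_3s^3+c_4s^4+c_5s^5+\cdots.$$

Then $F''(0)(V,W)=VW+WV$. Since $F''(0)(I,\cdot)$ is invertible, $\Lambda_X$ is injective for $X$ near $0$. There, (3) is solvable exactly when the maximal minors of $(\Lambda_X\mid C_X)$ vanish. By analyticity, case (II) is equivalent to solvability for all $X$ near $0$, and the solution is then unique and analytic.

After this normalization, the functions whose graphs lie on conics are the solutions $g(s)=s^2+\cdots$ of

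$$g=s^2+\mu sg+\lambda g^2,\qquad\mu,\lambda\in\mathbb R.\tag{15}$$

We show that (3) is solvable near $0$ for all of them. For $X\mapsto X^{-1}$, differentiation shows that $B_XV^2=-3VX^{-1}V$ solves (3). Statement (d) of Theorem 9 says that each short chord of the graph is parallel to the tangent space at a smoothly chosen point. It is therefore preserved by invertible affine maps that take a graph to a graph.

If $\mu^2>4\lambda$, then (15) is a hyperbola. An affine map of the plane takes the graph of $1/s$ near $s=1$ to that of $g$ near $0$. Acting on pairs of matrices, it takes the graph of $X^{-1}$ near $I$ to that of $g(X)$ near $0$. By Theorem 9, the minors vanish for these parameters. For $(\mu,\lambda)$ in any disc centered at the origin and $X$ sufficiently small, the minors are analytic in $(\mu,\lambda,X)$. Hence they vanish for all $\mu,\lambda$.

Conversely, suppose that (3) is solvable near $0$ for $f$. Take $\mu=c_3$ and $\lambda=c_4-c_3^2$ in (15). Then

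$$f(s)-g(s)=\delta s^5+O(s^6),\qquad\delta=c_5-3c_3c_4+2c_3^3.$$

Let $B^f$ and $B^g$ solve (3) for $F$ and for $G(X)=g(X)$, and put $P(X)=X^5$. Subtracting the two equations, we get, for $\|V\|\le1$,

$$G''(X)\big(V,(B^f_X-B^g_X)V^2\big)=\delta P'''(X)V^3+O(\|X\|^3).$$

Injectivity gives $B^f_X-B^g_X=O(\|X\|^2)$. Set $X=\varepsilon Z$, divide by $\varepsilon^2$ and let $\varepsilon\to0$. We find that, for all symmetric $Z,V$, there is a $W$ with

$$\delta P'''(Z)V^3=VW+WV.\tag{16}$$

Choose

$$Z=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad V=\begin{pmatrix}1&0\\0&-1\end{pmatrix},$$

padded with zeros if $q>2$. The $(1,2)$ entry of the right side of (16) is zero. The same entry of $(Z+tV)^5$ is $(t^2+2t+2)^2$, whose third derivative at $0$ is $24$. Thus $\delta=0$.

This argument applies at every scalar matrix near $0$. It shows that $f$ satisfies Monge's classical equation of conics,

$$9(f'')^2f^{(5)}-45f''f'''f^{(4)}+40(f''')^3=0.$$

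For the same reason, so does $g$. Their derivatives at $0$ agree up to order four, and $f''(0)\neq0$, so $f=g$ near $0$. By analyticity, the whole graph of $f$ lies on a conic.

Finally, $(C_1)$ holds at each scalar matrix where $f''\ne0$, and hence almost everywhere. The last assertion follows from Theorem 10. □

For $f(s)=s^p$ on $(0,\infty)$, with $p\ne0$, the graph lies on a line or a conic exactly when two of the exponents $0,1,2,p,p+1,2p$ coincide. So the equation $X^p=A$, for positive definite matrices of size at least two, belongs to case (II) precisely for

$$p\in\{-1,\tfrac12,1,2\}.$$

For every other nonzero exponent, including the cube root, and for almost every $A$, no smooth backward predictor improves on the order $k+1$ obtained in [2].

## References

[1] S. Amat, I.K. Argyros, S. Busquier, M.A. Hernández-Verón, E. Martínez, On the local convergence study for an efficient k-step iterative method, J. Comput. Appl. Math. 343 (2018) 753–761.

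[2] S. Amat, C. Bermúdez, M.A. Hernández-Verón, E. Martínez, On an efficient k-step iterative method for nonlinear equations, J. Comput. Appl. Math. 302 (2016) 258–271.

[3] S. Amat, S. Busquier, C. Bermúdez, Á.A. Magreñán, Expanding the applicability of a third order Newton-type method free of bilinear operators, Algorithms 8 (2015) 669–679.

[4] R.A. Castro Marín, Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations, arXiv:2611.08801 (2026).

[5] M.J. Colbrook, Adversarial Wronskians: A proof of the Kung–Traub conjecture, arXiv:2610.40660 (2026).

[6] J.-B. Hiriart-Urruty, Sensitivity of the "intermediate point" in the mean value theorem: an approach via the Legendre–Fenchel transformation, ESAIM Proc. Surveys 71 (2021) 114–120.

[7] H. Hopf, Systeme symmetrischer Bilinearformen und euklidische Modelle der projektiven Räume, Vierteljschr. Naturforsch. Ges. Zürich 85 (1940) 165–177.

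[8] J. Kou, Y. Li, X. Wang, A modification of Newton method with third-order convergence, Appl. Math. Comput. 181 (2006) 1106–1111.

[9] J.M. Landsberg, On degenerate secant and tangential varieties and local differential geometry, Duke Math. J. 85 (1996) 605–634.

[10] R.M. McLeod, Mean value theorems for vector valued functions, Proc. Edinburgh Math. Soc. 14 (1965) 197–209.

[11] E. Meinrenken, Euler-like vector fields, normal forms, and isotropic embeddings, Indag. Math. 32 (2021) 224–245.

[12] P.L. Roe, Approximate Riemann solvers, parameter vectors, and difference schemes, J. Comput. Phys. 43 (1981) 357–372.

[13] J.F. Traub, Iterative Methods for the Solution of Equations, Prentice-Hall, Englewood Cliffs, NJ, 1964.

[14] S. Wiesendorf, Analyticity and tautness of smooth Dupin submanifolds, arXiv:2610.04679 (2026).
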